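# A Short Proof of Linear Convergence for Singular Kalman Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Kalman smoothing with singular covariances can be posed as a convex problem with an affine constraint. Jonker, Aravkin, Burke, Pillonetto and Webster solve this problem by Douglas-Rachford splitting, and their main theorem gives a locally linear rate for piecewise linear-quadratic penalties. Standard proofs of such rates pass through polyhedral error bounds.

We give a direct proof. If the rate failed, rounding the iterates onto a single ray would produce exact solutions that lie too close to the iterates. The only polyhedral information needed is that each step applies one of finitely many affine maps, and we derive this from the definition of the penalties. The proof assumes neither uniqueness of the solution nor a rank condition, works in a neighborhood of any radius, and includes the critical step sizes.

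## 1 Introduction

A linear state-space model links unknown states $x_k$ to data $y_k$ through

$$
x_k=G_kx_{k-1}+w_k,\qquad y_k=H_kx_k+v_k,\qquad k=1,\dots,N, \tag{1}
$$

where $x_0$ is given and $G_1=I$. The errors $w_k$ and $v_k$ have covariances $Q_k$ and $R_k$, which are often singular in navigation and time series applications.

**Singular Smoothing.** Jonker et al. [8] estimate the states by minimizing a convex penalty on the normalized errors, with (1) imposed as a constraint. They use a primal-dual form of Douglas-Rachford splitting (DRS). Their main result [8, Theorem 4.1] is that the method converges locally linearly when the penalty is piecewise linear-quadratic (PLQ). This class contains the least squares, $\ell_1$, Huber and Vapnik losses, as well as polyhedral constraints.

**Contribution.** We prove this theorem using only basic properties of proximity operators. The new step is the one-paragraph argument that ends the proof of Lemma 4.4. Its mechanism is that an affine function of $r$ which is $o(r)$ along a sequence $r\downarrow0$ must vanish identically. This turns approximate fixed points into exact ones, a job usually done by an error bound.

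Section 2 reviews the existing proofs, and Section 3 sets up the problem. Section 4 states and proves the theorem. Section 5 uses a scalar model to show how the statement must be read. Two routine lemmas are proved in the Appendix.

## 2 Related Work

Linear convergence for PLQ problems is known, and there are three established routes to it.

**Metric subregularity.** The proof in [8] follows Latafat, Freris and Patrinos [9, Lemma IV.4 and Theorem IV.5]. On this route, one shows that the graph of the optimality conditions is a finite union of polyhedra, using the structure theory of PLQ functions [12, Proposition 12.30]. Robinson's theorem [11], which rests on Hoffman's bound [6], then gives metric subregularity. A further argument converts subregularity into a rate. Aspelmeier, Charitha and Luke [1] treat DRS in a similar way when the fixed point is isolated.

**Error bounds for the iteration map.** Peña, Vera and Zuluaga [14] and van Treek et al. [15, Theorems 2 and 4] work with the DRS map itself. The proof in [15] divides space into polyhedra on which the map is affine and applies Hoffman's bound on each. It obtains a rate for the distance to the solution set, and from that a rate for the iterates. This is more direct and gives constants, but it takes both the polyhedral subdivision and Hoffman's bound as inputs.

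**Homogeneity and compactness.** The closest argument to ours is due to Lins [10, Theorem 4.2], who also replaces error bounds by compactness. He considers nonexpansive maps that are affine on each of finitely many closed convex sets covering the domain. He shows that all iterates of the map are homogeneous near a fixed point, and that the basin of that point is closed. An open cover and a rescaling then give a contraction every $m$ steps, for some $m$. His result allows general metrics. In our inner product setting we obtain the one-step contraction directly, without the convex pieces, the homogeneity or the covering argument.

**Borrowed ingredients.** The metric in Lemma 4.2 comes from He and Yuan's analysis [5] of the Chambolle-Pock method [4]. The reduction at critical step sizes is a case of the one in [3]. Lemma 4.3 is the usual active-set observation from parametric quadratic programming. Describing a piecewise affine map by its list of formulas is also standard [13]. Limits of normalized errors of Fejér monotone sequences are studied in [2].

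## 3 Singular Smoothing with PLQ Penalties

The estimator of [8] solves

$$
\min_{u,t,x}\ \sum_{k=1}^N\rho_1(u_k)+\rho_2(t_k)+\rho_3(x_k)
\quad\text{s.t.}\quad
\begin{aligned}
Q_k^{1/2}u_k&=G_kx_{k-1}-x_k,\\
R_k^{1/2}t_k&=y_k-H_kx_k.
\end{aligned}
$$

With all unknowns stacked in $z\in\mathbb R^d$, this has the form

$$
\min_z\ \rho(z)\quad\text{s.t.}\quad Az=\hat w. \tag{2}
$$

We allow any matrix $A$, and write $g$ for the indicator function of $\{z:Az=\hat w\}$.

**Penalties.** A proper convex function $\rho$ is *PLQ* if its domain is a finite union of closed polyhedra, on each of which $\rho$ agrees with a polynomial of degree at most two [12, Definition 10.20]. Such a function is closed. If $\rho_1,\rho_2,\rho_3$ are PLQ, then so is $\rho$, by taking products of the pieces.

**Solutions.** A *primal-dual solution* of (2) is a pair $\eta=(z,\zeta)$ with

$$
-\zeta\in\partial g(z),\qquad z\in\partial\rho^*(\zeta), \tag{3}
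$$

where $\rho^*$ is the convex conjugate. As in [8], we assume that one exists. By the PLQ sum rule [12, Exercise 10.22], this just says that (2) has a finite minimum which is attained, but the proof does not use this equivalence.

**Proximity operators.** For $f$ closed, proper and convex, and $\alpha>0$, the point $\operatorname{prox}_{\alpha f}(x)$ is the unique minimizer of $f+\frac1{2\alpha}\|\cdot-x\|^2$. We use four textbook facts [12]:

- $p=\operatorname{prox}_{\alpha f}(x)$ if and only if $(x-p)/\alpha\in\partial f(p)$.
- $\partial f$ is monotone.
- $\operatorname{prox}_{\alpha f}$ is 1-Lipschitz.
- Moreau's identity holds: $\operatorname{prox}_{\alpha f^*}(x)=x-\alpha\operatorname{prox}_{f/\alpha}(x/\alpha)$.

## 4 Linear Convergence of Douglas-Rachford Splitting

Algorithm 1 of [8] is the iteration $\eta^{k+1}=T\eta^k$, where $T(z,\zeta)=(z^+,\zeta^+)$ is given by

$$
z^+=\operatorname{prox}_{\tau g}(z-\tau\zeta),\qquad
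\zeta^+=\operatorname{prox}_{\sigma\rho^*}\big(\zeta+\sigma(2z^+-z)\big). \tag{4}
$$

The analysis in [8] takes $0<\sigma,\tau<1$. We allow all $\sigma,\tau>0$ with $\sigma\tau\le1$. Set

$$
P=\begin{bmatrix}\tau^{-1}I&-I\\-I&\sigma^{-1}I\end{bmatrix},\qquad \|\eta\|_P^2=\langle\eta,P\eta\rangle .
$$

This is the matrix called $H-M$ in [8, Lemma 4.2]. It defines a norm when $\sigma\tau<1$ and a seminorm when $\sigma\tau=1$.

**Theorem 4.1 (Linear rate).** *Let $\rho$ be convex PLQ, suppose (2) has a primal-dual solution, and let $\sigma\tau\le1$.*

*(a) From any starting point, $\eta^k$ converges to a primal-dual solution.*

*(b) For each primal-dual solution $\eta^*$ and each $R>0$, there is $\kappa\in(0,1)$ with the following property. Every run that converges to $\eta^*$ and has $\|\eta^K-\eta^*\|_P\le R$ satisfies*

$$
\|\eta^{k+1}-\eta^*\|_P\le\kappa\,\|\eta^k-\eta^*\|_P\qquad\text{for all }k\ge K. \tag{5}
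$$

*In the Euclidean norm, $\|\eta^k-\eta^*\|=O(\kappa^k)$.*

*(c) The constant $\kappa$ depends on $A$ and $\hat w$ only through the set $\{z:Az=\hat w\}$.*

Enlarging $\kappa$ makes (5) strict, as it is written in [8], whenever the right side is nonzero. The point $\eta^*$ has to be the limit of the run, since a run started at another solution never moves. The rate displayed in [8] does not name its norm. Section 5 shows that the one-step inequality is false for the Euclidean norm.

**Proof.** Call a map $S$ *finitely affine* if there are affine maps $L_1,\dots,L_m$ such that

$$
Sx\in\{L_1x,\dots,L_mx\}\qquad\text{for every }x.
$$

Nothing is assumed about where each $L_i$ is used. Call $S$ *firmly nonexpansive* for a seminorm $|\cdot|$ if

$$
|Sx-Sy|^2+|(x-Sx)-(y-Sy)|^2\le|x-y|^2\qquad\text{for all }x,y. \tag{6}
$$

The map $T$ has both properties, as the Appendix verifies.

**Lemma 4.2.** *$T$ is firmly nonexpansive for $\|\cdot\|_P$, and its fixed points are the primal-dual solutions.*

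**Lemma 4.3.** *The maps $\operatorname{prox}_{\tau g}$, $\operatorname{prox}_{\sigma\rho^*}$ and $T$ are finitely affine.*

These two properties force a linear rate.

**Lemma 4.4.** *Let $S$ be a finitely affine, firmly nonexpansive self-map of a finite-dimensional inner product space, and suppose $S$ has a fixed point. Then every orbit $(S^kx)$ converges to a fixed point. For each fixed point $p$ and each $R>0$, there is $\kappa\in(0,1)$ such that*

$$
|Sx-p|\le\kappa|x-p|\qquad\text{whenever }S^kx\to p\text{ and }|x-p|\le R.
$$

*Proof of Lemma 4.4.* Put $\Delta=I-S$. By (6), $\Delta$ is 1-Lipschitz, and every fixed point $q$ satisfies

$$
|Sx-q|^2+|\Delta x|^2\le|x-q|^2. \tag{7}
$$

Convergence follows in the classical way. Along an orbit, the distance to each fixed point is nonincreasing, and summing (7) gives $\Delta S^kx\to0$. The orbit therefore has a cluster point, and that point is fixed. The distance to it is nonincreasing, so it is the limit.

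For the rate, translate so that $p=0$. An orbit never moves away from a fixed point, so

$$
|q|\le|x-q|\qquad\text{if }S^kx\to0\text{ and }\Delta q=0. \tag{8}
$$

Suppose that no $\kappa$ works. Then there are points $x_j$, with orbits tending to $0$, such that $r_j=|x_j|\in(0,R]$ and $|Sx_j|/r_j\to1$. By (7) with $q=0$, we have $\Delta x_j=o(r_j)$. Every cluster point of $(x_j)$ is thus fixed, and equals $0$ by (8), so $r_j\to0$. Pass to a subsequence on which $x_j/r_j$ tends to a unit vector $v$, and put $q_j=r_jv$. Then $x_j-q_j=o(r_j)$, and since $\Delta$ is Lipschitz, $\Delta q_j=o(r_j)$. On a further subsequence, a single affine map gives all the values $\Delta q_j$. Hence there are vectors $a,b$ with

$$
\Delta q_j=a+r_jb=o(r_j).
$$

This forces $a=0$ and then $b=0$. So each $q_j$ is a fixed point, and (8) gives the contradiction

$$
r_j=|q_j|\le|x_j-q_j|=o(r_j).\qquad\square
$$

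If $\sigma\tau<1$, apply Lemma 4.4 to $T$ with the norm $\|\cdot\|_P$. This gives (a) and, by induction on $k$, (5). The Euclidean estimate follows from equivalence of norms. This case already covers the step sizes of [8].

If $\sigma\tau=1$, put $W\eta=z-\tau\zeta$, so that $\|\eta\|_P=\tau^{-1/2}\|W\eta\|$. Now (4) reads $T=\Phi\circ W$, where

$$
\Phi(\xi)=\Big(\operatorname{prox}_{\tau g}(\xi),\ \operatorname{prox}_{\sigma\rho^*}\big(\sigma(2\operatorname{prox}_{\tau g}(\xi)-\xi)\big)\Big)
$$

is Lipschitz and finitely affine. The map $S=W\circ\Phi$ satisfies $S\circ W=W\circ T$, and $W$ is onto. By Lemma 4.2, $S$ is therefore firmly nonexpansive in the Euclidean norm and has a fixed point. Lemma 4.4 shows that $\xi^k=W\eta^k$ converges to a fixed point $\xi^*$ of $S$. Then $\eta^{k+1}=\Phi(\xi^k)$ converges to $\eta^*=\Phi(\xi^*)$, which satisfies $W\eta^*=\xi^*$ and $T\eta^*=\eta^*$. The contraction for $\xi^k$, with radius $\sqrt\tau R$, is exactly (5). The Euclidean estimate follows because $\Phi$ is Lipschitz.

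Finally, $A$ and $\hat w$ enter (4) only through $g$, which proves (c). $\blacksquare$

## 5 Analysis of a Scalar Model

One example explains both the norm in (5) and the form of (c). Take $N=1$, $Q_1=s^2$ with $s\ge0$, $R_1=H_1=1$ and $x_0=y_1=0$. Let $\rho(u,t,x)=|u|$ and $\sigma=\tau=\frac12$. The feasible set is the line spanned by the unit vector

$$
e=c\,(1,s,-s),\qquad c=(1+2s^2)^{-1/2},
$$

and the only primal-dual solution is $\eta^*=0$.

The map $T$ preserves the form $z=ae$, $\zeta=(b,0,0)$, and acts by

$$
a^+=a-\tfrac c2\,b,\qquad b^+=b+\tfrac c2\,(a-cb), \tag{9}
$$

followed by clipping $b^+$ to $[-1,1]$. Put $\theta=1-c^2/4$ and

$$
E(a,b)=\tfrac12\|\eta\|_P^2=\big(a-\tfrac c2b\big)^2+\theta b^2=\big(b-\tfrac c2a\big)^2+\theta a^2 .
$$

From (9) we get $b^+-\frac c2a^+=\theta b$, and so $E(a^+,b^+)=\theta E(a,b)$. If $E(a,b)\le1$, then $\theta(b^+)^2\le E(a^+,b^+)\le\theta$, and no clipping occurs. The run from $(a,b)=(1,0)$ thus follows (9) forever, and

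$$
\|\eta^{k+1}\|_P=\sqrt\theta\,\|\eta^k\|_P\qquad\text{for all }k. \tag{10}
$$

**Choice of Norm.** For $s=0$, the run begins

$$
(1,0),\ \big(1,\tfrac12\big),\ \big(\tfrac34,\tfrac34\big),\ \big(\tfrac38,\tfrac34\big),\ \big(0,\tfrac9{16}\big),\ \big(-\tfrac9{32},\tfrac9{32}\big),\ \big(-\tfrac{27}{64},0\big),
$$

and then repeats up to scale. The Euclidean error grows by the factor $\sqrt5/2$ at every sixth step, arbitrarily close to the solution. So (5) cannot hold in the Euclidean norm. Jiang [7] notes a similar dependence on the norm in semidefinite programming.

**Conditioning.** By (c), replacing $(A,\hat w)$ with $(BA,B\hat w)$ for invertible $B$ leaves $\kappa$ unchanged. If $A$ is surjective, the choice $B=(AA^T)^{-1/2}$ gives a constraint matrix with condition number one. In this sense the rate is independent of the conditioning of $A$, as [8] asserts. No single rate serves all models, however, since the exact factor $\sqrt\theta$ in (10) tends to $1$ as $s\to\infty$.

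## 6 Discussion

The linear rate of DRS for singular smoothing follows from two facts: the iteration is firmly nonexpansive, and it uses finitely many affine formulas. The proof never examines the regions where those formulas apply or the shape of the solution set. It therefore needs no case distinction for degenerate or nonunique solutions, and Lemma 4.4 applies unchanged to other methods with the same two properties.

Like the theorem in [8], Theorem 4.1 gives no numerical value for $\kappa$. For estimates in terms of Hoffman constants, see [15].

## References

[1] T. Aspelmeier, C. Charitha, and D. R. Luke. Local linear convergence of the ADMM/Douglas-Rachford algorithms without strong convexity and application to statistical imaging. arXiv:1508.04468, 2015.

[2] H. H. Bauschke, M. Krishan Lal, and X. Wang. Directional asymptotics of Fejér monotone sequences. arXiv:2106.15037, 2021.

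[3] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi. Degenerate preconditioned proximal point algorithms. arXiv:2109.11481, 2021.

[4] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40:120–145, 2011.

[5] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5:119–149, 2012.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[7] X. Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.

[8] J. Jonker, A. Aravkin, J. Burke, G. Pillonetto, and S. Webster. Fast robust methods for singular state-space models. arXiv:1803.02525, 2018.

[9] P. Latafat, N. M. Freris, and P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. arXiv:1706.02882, 2017.

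[10] B. Lins. Convergence of iterates in nonlinear Perron-Frobenius theory. arXiv:2207.14098, 2022.

[11] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Study*, 14:206–214, 1981.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[13] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[14] J. Peña, J. C. Vera, and L. F. Zuluaga. Linear convergence of the Douglas-Rachford algorithm via a generic error bound condition. arXiv:2111.06071, 2021.

[15] K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.

## Appendix

### A.1 Proof of Lemma 4.2

Define

$$
F(z,\zeta)=\big(\partial g(z)+\zeta\big)\times\big(\partial\rho^*(\zeta)-z\big).
$$

This operator is monotone, being a product of subdifferentials plus a skew-symmetric linear map. The optimality conditions for the two steps in (4) say that

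$$
\eta^+=T\eta\iff P(\eta-\eta^+)\in F(\eta^+).
$$

In particular, $T\eta=\eta$ if and only if $0\in F(\eta)$, which is (3).

For $a=\eta-\eta'$ and $b=T\eta-T\eta'$, monotonicity gives $\langle P(a-b),b\rangle\ge0$. Expanding $\|b+(a-b)\|_P^2$ yields $\|b\|_P^2+\|a-b\|_P^2\le\|a\|_P^2$, which is (6). $\square$

### A.2 Proof of Lemma 4.3

Linear combinations, compositions and pairs of finitely affine maps are finitely affine. The map $\operatorname{prox}_{\tau g}$ is the projection onto an affine subspace, so it is affine. By Moreau's identity, it remains to treat $\operatorname{prox}_{\alpha\rho}$ for fixed $\alpha>0$.

Describe each polyhedral piece of $\rho$ by a fixed finite list of linear inequalities. Given $x$, let $p=\operatorname{prox}_{\alpha\rho}(x)$. Choose a piece $C$ containing $p$, and let $\varphi$ be its quadratic. Let $V$ be the affine subspace on which the inequalities tight at $p$ hold as equations, with $V=\mathbb R^d$ if none is tight.

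A small ball in $V$ around $p$ lies in $C$. There $\varphi=\rho$ is convex, so the quadratic $\varphi$ is convex on all of $V$. Hence

$$
y\mapsto\varphi(y)+\tfrac1{2\alpha}\|y-x\|^2
$$

is a strictly convex quadratic on $V$, and its local minimizer $p$ is its unique stationary point on $V$. In coordinates on $V$, that point solves a nonsingular linear system whose matrix is independent of $x$ and whose right side is affine in $x$. Thus $p=L_{C,V}\,x$ for an affine map determined by the pair $(C,V)$. There are only finitely many such pairs. $\square$
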